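# Stream-based active learning in arbitrary order: one half of the pool-based optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream-based active learner must discard instances before it knows the labels that would show which instances matter. For policy-adaptive submodular utilities, Fujii and Kashima obtained 0.16 times the value of the optimal pool-based policy when items arrive in random order. They left other orders open. We give one-pass algorithms for arbitrary order that need no estimate of the optimum and store a number of items independent of the stream length.

For every family of utilities identified by Fujii and Kashima, we obtain the ratio $1/2-\varepsilon$. These families are all monotone adaptive submodular functions with independent states, and the objectives of generalized binary search, EC², ALuMA and the maximum Gibbs error criterion. The ratio is optimal even without uncertainty, and it is achieved with a single batch of queries. For a general policy-adaptive submodular function we obtain $1/5-\varepsilon$, and a ratio tending to $1/2$ when the budget can collect only a small share of the total utility.

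## 1 Introduction

In pool-based active learning, each answer can direct the learner to any instance in the data set. In stream-based active learning, most of those instances are gone by the time the answer is known. A basic question is how much utility this costs.

Adaptive submodularity [12] gives near-optimal methods for pools. Fujii and Kashima [11] introduced *policy-adaptive submodularity* to carry such methods over to streams. Their analysis needs a uniformly random arrival order. They posed the removal of this assumption as an open problem, and suggested that a constant factor would be much harder to obtain than in non-adaptive optimization, since storing an item does not reveal its state.

There are two sources of loss. One pass over an adversarial stream loses a factor of 2 even for deterministic functions [10]. Choosing items without their states loses a further factor, the adaptivity gap. For pointwise submodular functions with independent states, multiplying the known bounds [4, 5] gives $(1-1/e)/2\approx0.316$. We show that for the standard utilities the two losses do not multiply.

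The results are as follows.

- For independent states, one pass and one batch of queries achieve $1/2-\varepsilon$ times the *adaptive* pool-based optimum.
- The same holds for the four active learning objectives above, under arbitrarily correlated priors.
- For every monotone policy-adaptive submodular function, one pass achieves $\max\{1/5,\ 1/2-4\sqrt\eta\}-\varepsilon$. Here $\eta$ is the optimum divided by the utility of observing the entire stream.

In each case the constant $1/2$ cannot be improved.

## 2 Problem Settings

### 2.1 Adaptive Stochastic Maximization in Arbitrary Order

Let $V$ be a set of $n$ items and $\mathcal Y$ a finite set of states. A realization $\Phi:V\to\mathcal Y$ is drawn from a prior $p$, and selecting $e$ reveals $\Phi(e)$. A *partial realization* $\psi$ assigns states to a set $\operatorname{dom}\psi\subseteq V$. It has probability $p(\psi)$ and utility $f(\psi)$. We condition only on partial realizations of positive probability, and terms weighted by probability zero are zero. We assume $f(\emptyset)=0$, since adding a nonnegative constant only improves a ratio.

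A *policy* is a decision tree that has a branch for each state and never repeats an item, or a random mixture of such trees. A set of items is also regarded as a policy. If $\psi(\pi,\Phi)$ denotes the observations of $\pi$, put
$$\Delta(\pi|\alpha)=\mathbb E[f(\alpha\cup\psi(\pi,\Phi))-f(\alpha)\mid\alpha],\qquad \Delta(\pi)=\Delta(\pi|\emptyset).$$
For sets, write $F(T)=\Delta(T)$ and $F(e|T)=F(T\cup\{e\})-F(T)$. Let $\mathrm{OPT}$ be the maximum of $\Delta(\pi)$ over policies that select at most $k$ items of $V$, in any order. We assume $\mathrm{OPT}>0$.

The items arrive once, in an order fixed by an adversary who knows $f$ and $p$ but not $\Phi$. As in the *stream setting* of [11], an algorithm stores a limited number of items and may select stored items at any time, up to $k$ in total. It evaluates $f$, $p$ and $F$ only on items it holds, and each evaluation counts as one operation. It knows neither $n$ nor $\mathrm{OPT}$. Its *ratio* is its expected utility divided by $\mathrm{OPT}$.

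### 2.2 Budgeted Active Learning

We call $f$ an *elimination objective* if it has the following form. There is a finite set of objects with nonnegative weights of known total. Each object $o$ has a label $o(e)\in\mathcal Y\cup\{\bot\}$ for every item $e$. The utility $f(\psi)$ is the total weight of the objects with $o(e)\ne\psi(e)$ for some $e\in\operatorname{dom}\psi$.

For generalized binary search [9, 12], ALuMA [14] and the maximum Gibbs error criterion [8], the objects are the realizations, weighted by $p$. For EC² [13], they are the pairs of hypotheses from different classes, weighted by the product of their probabilities. A pair carries the common label of its members, or $\bot$ if they disagree.

### 2.3 Other Applications

The remaining family in [11] consists of adaptive submodular functions with independent states, such as coverage by unreliable sensors. We do not assume that $f$ is submodular for each fixed realization.

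## 3 Policy-Adaptive Submodularity

The pair $(f,p)$ is *adaptive monotone* if $\Delta(e|\alpha)\ge0$ always holds. It is *policy-adaptive submodular* [11] if
$$\Delta(\pi|\alpha)\ge\Delta(\pi|\beta)$$
whenever $\alpha\subseteq\beta$ and $\pi$ avoids $\operatorname{dom}\beta$. *Adaptive submodularity* requires this only for single items. For independent states the two conditions agree [11, Proposition A.5].

In this section $(f,p)$ is adaptive monotone and policy-adaptive submodular. We show that these assumptions limit how correlated the prior can be. Define the *residual utility*
$$R(\alpha)=\Delta(V\setminus\operatorname{dom}\alpha\mid\alpha).$$
Identify each node $u$ of a deterministic policy with the partial realization leading to it, and let $e_u$ be its item.

**Lemma 3.1.** *Let $\alpha\subseteq\beta$, and let $\pi$ be a deterministic policy avoiding $\operatorname{dom}\beta$. For each leaf $\ell$, put $\nu_\alpha(\ell)=p(\ell|\alpha)R(\alpha\cup\ell)$, and define $\nu_\beta$ likewise. Then*
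$$\sum_\ell(\nu_\beta(\ell)-\nu_\alpha(\ell))_+\le\Delta(\pi|\alpha)-\Delta(\pi|\beta),\tag{1}$$
$$\sum_\ell(\nu_\alpha(\ell)-\nu_\beta(\ell))_+\le R(\alpha)-R(\beta).\tag{2}$$

Thus an observation can change the law of other states substantially only if much of the remaining utility is collected along the way.

For $W\subseteq V$, the *grafted policy* $\pi^W$ [11, Definition C.5] walks down $\pi$ without selecting items of $W$. At a node $u$ with $e_u\in W$, it follows a simulated state drawn from the law of $\Phi(e_u)$ given $u$. If $p(u)=0$, it follows a fixed arbitrary state. Put
$$G_W(\pi)=\sum_{u:\,e_u\in W}p(u)\Delta(e_u|u).$$

**Lemma 3.2.** *For every deterministic policy $\pi$:*

*(a) $\Delta(\pi^W)\ge\Delta(\pi)-G_W(\pi)$.*

*(b) The laws of the leaves reached by $\pi$ and $\pi^W$ have total variation distance at most $(G_W(\pi)+\Delta(\pi^W))/F(V)$.*

Part (a) is close to the sampling bounds in [11, 18]. Part (b) is the additional property we need.

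## 4 Algorithms

Throughout, $1/\varepsilon\ge2$ is an integer. All three algorithms are deterministic.

### 4.1 Algorithm for Independent States

For $y\in[0,1]^V$, let $|y|=\sum_e y_e$. Let the random set $T$ contain each $e$ independently with probability $y_e$, and let $T_{<e}$ be its part arriving before $e$. Define
$$F(y)=\mathbb E F(T),\qquad w_e(y)=\mathbb E F(e|T_{<e}).$$
Then $F(y)=\sum_e y_ew_e(y)$. The quantity $w_e(y)$ depends only on earlier coordinates and is nonincreasing in them.

A *schedule at scale $v$* is a list of at most $\varepsilon^{-4}$ prices from
$$\{j\theta:\ j=1,\dots,5\varepsilon^{-2}\},\qquad \theta=\varepsilon v/k.$$
Its *run* starts at $y=0$ and has one block for each price. Block $b$ ends when $F(y)$ reaches $b\varepsilon^4v$. When $e$ arrives, the run raises $y_e$ continuously for as long as $y_e<1$, a block is in progress, and $w_e(y)$ is at least the price of that block.

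> **Algorithm 1** `ScheduledStream`
>
> 1. Let $a$ be the largest singleton value of $F$ so far, including the current item. For each power of two $v\in[a/2,\,ka/\varepsilon]$, maintain the run of every schedule at scale $v$. Abandon a run if $|y|>2k$.
> 2. After the pass, for each run choose $0\le y'\le y$ with $|y'|\le k$, taking coordinates in decreasing order of $w_e(y)$.
> 3. Try all roundings of the fractional coordinates of each $y'$. Select the best resulting set of size at most $k$.

**Theorem 4.1.** *Suppose the states are independent and $(f,p)$ is adaptive monotone and adaptive submodular. For every arrival order, `ScheduledStream` has ratio at least $1/2-4\varepsilon$. It stores $C_\varepsilon k\log(2k)$ items and makes $C_\varepsilon\log(2k)$ evaluations of $F$ per arrival, where $C_\varepsilon=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$.*

### 4.2 Algorithm for Elimination Objectives

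For each item $e$, fix a most likely state $\bar y_e$. Normalize the total weight of the objects to 1, and let $\bar y_T$ assign these states to $T$. Both
$$g(T)=1-p(\bar y_T)\qquad\text{and}\qquad c(T)=f(\bar y_T)$$
are coverage functions. We use the following result [15]: for a monotone submodular function and a cardinality constraint $k$, a deterministic one-pass algorithm achieves $1/2-\delta$ while storing $O(k/\delta)$ items.

> **Algorithm 2** `EliminationStream`
>
> 1. For each power $\lambda$ of $1+\varepsilon/3$ in $[\varepsilon,2/\varepsilon]$, run that algorithm on $g+\lambda c$ with $\delta=\varepsilon/6$.
> 2. Select the output with the largest value of $F$.

**Theorem 4.2.** *For every elimination objective, prior and arrival order, `EliminationStream` has ratio at least $(1-\varepsilon)/2$. It stores $O(k\varepsilon^{-2}\log(1/\varepsilon))$ items.*

### 4.3 Algorithm for General Policy-Adaptive Submodular Functions

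Here we use the parallel threshold solutions of Alaluf et al. [3].

> **Algorithm 3** `PolicySieve`
>
> 1. Maintain the best set $T$ among all singletons seen and all sets formed so far. Put $L=F(T)$.
> 2. For each power $\tau$ of $1+\varepsilon$ with $\tau>L/k$, maintain sets $S_{\tau,1},\dots,S_{\tau,m}$, where $m=1/\varepsilon$. Add an arriving item $e$ to the first of them with $F(e|S_{\tau,i})\ge\tau$, if any. Discard a threshold once $\tau\le L/k$.
> 3. After the pass, execute an optimal policy with budget $k$ on the stored items.

**Theorem 4.3.** *Suppose $(f,p)$ is adaptive monotone and policy-adaptive submodular, and let $\eta=\mathrm{OPT}/F(V)$. For every arrival order, `PolicySieve` stores $O(k/\varepsilon^2)$ items and has ratio at least*
$$\max\{1/5,\ 1/2-4\sqrt\eta\}-\varepsilon .$$
*If the states are independent, its ratio is at least $1/2-\varepsilon$ for every $\eta$.*

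Step 3 may take exponential time. The ratio $1/5-\varepsilon$ is already achieved by selecting $T$.

## 5 Overview of Theoretical Analysis

For independent states, we first bound the adaptive optimum by $F(y)+\sum_e x_ew_e(y)$ for every $y$, where $x_e$ is the probability that the optimal policy selects $e$. A run with a constant price $\tau$ and no stopping rule would therefore give
$$\mathrm{OPT}\le2F(y)+\tau(k-|y|).$$
However, $|y|$ can jump past $k$ as $\tau$ varies. We let the price rise when the run spends its budget faster than $x$ does, and fall when it spends more slowly. This is online dual descent, as in [2], used only in the analysis. Its decisions fit into a schedule whose length depends only on $\varepsilon$, so the algorithm can try every schedule.

For elimination objectives, we follow the branch of a policy on which every answer is the most likely one, a familiar device in active learning. It bounds the adaptive optimum in terms of $g$ and $c$. A linear combination of these functions, together with the AM–GM inequality, recovers half of that bound.

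For general priors, a set with small average marginal gains need not have small conditional ones. Lemma 3.1 charges the difference to utility already accounted for, which gives $1/5$. Lemma 3.2 lets us simulate the discarded items with small error when $\eta$ is small, which gives the ratio near $1/2$.

## 6 Optimality

Feldman et al. [10, Theorems 1.3 and 1.4] proved the following. For every $\varepsilon>0$ and all sufficiently large $k$, a possibly randomized one-pass algorithm with ratio $1/2+\varepsilon$ for coverage functions needs $\Omega(\varepsilon n/k^3)$ memory. This holds even if it may evaluate any set of items that have arrived.

**Proposition 6.1.** *The same memory bound holds for independent states and for generalized binary search with binary labels. For large $n$, it also holds for policy-adaptive submodular functions with $\eta\le\eta_0$, for any fixed $\eta_0>0$.*

*Proof.* A coverage function $h$ is an instance with a single state, which proves the first claim.

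For the second, scale $h$ to have total weight at most $\varepsilon/2$. For each element of its universe, create a hypothesis with that weight as its probability, which labels $e$ by 1 exactly when $e$ covers the element. Give the remaining probability to the all-zero hypothesis. By inclusion–exclusion, $h$ determines the joint law of the labels of the items that have arrived.

A policy that selects $T$ on its all-zero branch has value at most $1-(1-h(T))^2\le2h(T)$. Every set satisfies $F(T)\ge2h(T)(1-h(T))$. Answering zero to all queries therefore turns ratio $1/2+\varepsilon$ into ratio at least $1/2+\varepsilon/2$ for $h$.

For the third claim, let $a$ be the largest singleton value of $h$. Append $\lceil2k^2/(\varepsilon\eta_0)\rceil$ items of additive value $\varepsilon a/(2k)$. Then $\mathrm{OPT}\le ka$ and $F(V)\ge ka/\eta_0$, while the new items add at most $\varepsilon a/2$ to any solution. ∎

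## 7 Related Work

**Stream-based active learning.** Sabato and Hess [16] study the stream length and number of labels needed to emulate a pool-based learner. Fujii and Kashima [11] obtain ratio 0.16 with constant memory and 0.08 with immediate decisions, both in random order.

The closest work on arbitrary order is by Tang and Yuan [19]. They treat a larger class of utilities and make immediate decisions, but need an estimate of $\mathrm{OPT}$ in advance. Their ratio is $1/4$ with the exact value, and $(1-1/e)/4$ with an estimate computed from the whole pool.

**Adaptive submodular maximization.** For pointwise submodular functions with independent states, the adaptivity gap is $e/(e-1)$ under matroid constraints [4] and 2 under prefix-closed constraints [6]. Lemma B.1 borrows from this literature the idea of running the optimal policy on an independent realization. Tang [17] gives bounds for correlated states in terms of a measure of their dependence.

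**Submodular maximization in streams.** Threshold algorithms achieve $1/2-\varepsilon$ for deterministic monotone functions [5, 15]. Alaluf et al. [3] introduced disjoint threshold solutions with offline post-processing to handle non-monotone functions. We use their data structure and their idea of filling unused budget from one of those solutions. For deterministic functions in random order, Abdi et al. [1] obtain the limiting ratio $1-1/e$ with immediate decisions.

## 8 Concluding Remarks

Random order is unnecessary for a constant ratio under policy-adaptive submodularity. For all the families that motivated the definition, the optimal ratio is the same as for deterministic submodular functions, and one batch of queries attains it.

Two questions remain. We have not determined the optimal ratio for the whole class when $\eta$ is large. Our results place it between $1/5$ and $1/2$. For independent states, it is also open whether both time and memory can be polynomial in $1/\varepsilon$.

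## A Proofs of the Properties of Policy-Adaptive Submodularity

If a policy selects $e_t$ after observing $\alpha_t$, the tower property gives
$$\Delta(\pi|\alpha)=\mathbb E\Big[\sum_t\Delta(e_t|\alpha\cup\alpha_t)\Bigm|\alpha\Big]=R(\alpha)-\mathbb E[R(\alpha\cup\psi(\pi,\Phi))\mid\alpha].\tag{3}$$
By adaptive monotonicity, $R\ge0$, and appending selections never lowers expected utility. For $\alpha\subseteq\beta$ we have
$$R(\beta)\le\Delta(V\setminus\operatorname{dom}\beta\mid\alpha)\le R(\alpha).$$
Also $F(e|T)=\mathbb E\Delta(e|\Phi_T)$ for $e\notin T$, so $F$ is monotone and submodular. The same holds for $T\mapsto\Delta(T|\alpha)$.

*Proof of Lemma 3.1.* Let $\mathcal L$ be the set of leaves with $\nu_\beta(\ell)>\nu_\alpha(\ell)$. Let $\pi^+$ run $\pi$ and, on reaching a leaf in $\mathcal L$, select all remaining items outside $\operatorname{dom}\beta$. Then
$$\Delta(\pi|\beta)+\nu_\beta(\mathcal L)=\Delta(\pi^+|\beta)\le\Delta(\pi^+|\alpha)\le\Delta(\pi|\alpha)+\nu_\alpha(\mathcal L).$$
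This proves (1). By (3), the total mass of $\nu_\alpha$ is $R(\alpha)-\Delta(\pi|\alpha)$, and likewise for $\beta$. Adding the difference of these masses to (1) gives (2). ∎

*Proof of Lemma 3.2.* Let $\pi^W_u$ be the grafted walk started at node $u$, and let $\ell^-$ be the restriction of a leaf $\ell$ to $V\setminus W$. For $p(u)>0$ and $\ell$ below $u$, put
$$K_u(\ell)=\Pr[\pi_u^W\text{ reaches }\ell\mid\Phi\supseteq u]\;R(u\cup\ell^-).$$
We claim that
$$\sum_\ell\big(K_u(\ell)-p(\ell|u)R(\ell)\big)_+\le\sum_{u':\,e_{u'}\in W}p(u'|u)\Delta(e_{u'}|u'),\tag{4}$$
where $u'$ ranges over the internal nodes of the subtree rooted at $u$.

Use induction from the leaves, where both sides vanish. Let $u_s$ be the child of $u$ for state $s$. If $e_u\notin W$, then $K_u=p(u_s|u)K_{u_s}$ below $u_s$, and (4) follows by averaging.

If $e_u\in W$, then $K_u=p(u_s|u)K'_s$ below $u_s$, where
$$K'_s(\ell)=\Pr[\pi^W_{u_s}\text{ reaches }\ell\mid\Phi\supseteq u]\;R(u\cup\ell^-).$$
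All simulated states can be drawn in advance, independently of $\Phi$. Hence $\pi^W_{u_s}$ is a mixture of deterministic policies avoiding $\operatorname{dom}u_s$. Applying (2) to each and using convexity,
$$\sum_\ell(K'_s(\ell)-K_{u_s}(\ell))_+\le R(u)-R(u_s).$$
The average of the right side over $s$ is $\Delta(e_u|u)$. Together with the induction hypothesis, this proves (4).

At the root, the right side of (4) is $G_W(\pi)$. Dropping the positive part and applying (3) gives (a).

For (b), scale so that $R(\emptyset)=F(V)=1$. Let $P$ be the leaf law of $\pi^W$. Since $R\le1$,
$$(P(\ell)-p(\ell))_+\le\big(P(\ell)-K_\emptyset(\ell)\big)+\big(K_\emptyset(\ell)-p(\ell)R(\ell)\big)_+ .$$
The first terms sum to $\Delta(\pi^W)$, and the second to at most $G_W(\pi)$. ∎

**Lemma A.1.** *Under the assumptions of Section 3, let $\tau\ge0$ and suppose $F(e|S)\le\tau$ for all $e\notin S$. Then $\mathrm{OPT}\le3F(S)+2k\tau$.*

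*Proof.* Let $\pi$ be an optimal deterministic policy with budget $k$ on $V\setminus S$. Once $\psi=\Phi_S$ is observed, any policy with budget $k$ acts as a policy on $V\setminus S$. By policy-adaptive submodularity, its further gain is at most $\Delta(\pi)$. Thus $\mathrm{OPT}\le F(S)+\Delta(\pi)$.

Let $\emptyset=\alpha_0\subseteq\alpha_1\subseteq\cdots$ be the successive observations of $\pi$, with $e_t$ selected after $\alpha_t$. Put $R_t=R(\alpha_t\cup\psi)$ and $P_t=p(\psi|\alpha_t)$. Monotonicity and (3) give
$$\Delta(\pi)\le F(S)+\mathbb E\sum_t(R_t-R_{t+1}).\tag{5}$$

Define $\rho_0=1$ and $\rho_{t+1}=\rho_t\min\{1,P_t/P_{t+1}\}$. Then $\rho_tP_t$ is nonincreasing, so $\rho_tP_t\le p(\psi)$. As $\rho_t$ is determined by $(\alpha_t,\psi)$,
$$U:=\mathbb E\sum_t\rho_t(R_t-R_{t+1})=\mathbb E\sum_t\sum_\psi P_t\rho_t\,\Delta(e_t|\alpha_t\cup\psi)\le\mathbb E\sum_tF(e_t|S)\le k\tau .$$

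Summation by parts bounds the remaining gain:
$$\sum_t(1-\rho_t)(R_t-R_{t+1})\le\sum_t(\rho_t-\rho_{t+1})R_{t+1}.$$
Given $\alpha_{t+1}$, the expectation of the $t$th term on the right is
$$\sum_\psi\rho_t(P_{t+1}-P_t)_+R_{t+1}\le\sum_\psi(P_{t+1}R_{t+1}-P_tR_t)_++\sum_\psi P_{t+1}\rho_t(R_t-R_{t+1}).$$
By (1) for the policy $S$, the first sum on the right is at most $\Delta(S|\alpha_t)-\Delta(S|\alpha_{t+1})$. These bounds telescope to at most $F(S)$. The second sums total $U$ in expectation. Hence (5) gives $\Delta(\pi)\le2F(S)+2U$. ∎

## B Proofs of the Theoretical Guarantees of the Algorithms

**Lemma B.1.** *Under the assumptions of Theorem 4.1, let $\pi$ be a deterministic policy that selects $e$ with probability $x_e$. For every $y\in[0,1]^V$,*
$$\Delta(\pi)\le F(y)+\sum_ex_ew_e(y).$$

*Proof.* By averaging, assume that $y$ is the indicator of a set $S$. Number the items $1,\dots,n$ in arrival order. Take independent realizations $\Phi$ and $\Phi'$, and let $\ell=\psi(\pi,\Phi')$. Define
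$$h_j=\Phi_{S\cap\{1,\dots,j\}}\cup\ell_{>j},$$
where the subscript on $\ell$ restricts its domain. Then $\mathbb Ef(h_0)=\Delta(\pi)$ and $\mathbb Ef(h_n)=F(S)$.

Fix $j$, and put $\psi=\Phi_{S\cap\{1,\dots,j-1\}}$ and $h'=\psi\cup\ell_{>j}$. Since $\Phi(j)$ is independent of $h'$, adaptive monotonicity gives $\mathbb Ef(h_j)\ge\mathbb Ef(h')$.

Suppose $\pi$ selects $e_t$ after observing $\alpha_t$. Given $(\alpha_t,\Phi)$, the state $\Phi'(e_t)$ has its prior law. Therefore
$$\mathbb Ef(h_{j-1})=\mathbb Ef(\psi)+\mathbb E\sum_{t:\,e_t\ge j}\Delta(e_t\mid\psi\cup(\alpha_t)_{\ge j}),$$
$$\mathbb Ef(h')=\mathbb Ef(\psi)+\mathbb E\sum_{t:\,e_t>j}\Delta(e_t\mid\psi\cup(\alpha_t)_{>j}).$$
By adaptive submodularity, each term with $e_t>j$ is at least as large in the second sum. A term with $e_t=j$ is at most $\Delta(j|\psi)$, and the event that it occurs is independent of $\psi$. Hence
$$\mathbb Ef(h_{j-1})-\mathbb Ef(h_j)\le x_jw_j(y).$$
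Sum over $j$. ∎

*Proof of Theorem 4.1.* There are $O(\log(k/\varepsilon))$ live scales, each with $2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ schedules. A coordinate is left fractional only if a block ends while it is being raised. So a run has at most $\varepsilon^{-4}$ fractional coordinates, and $w_e(y)$ can be computed exactly by enumeration. This gives the resource bounds.

Let $v$ be the power of two in $[\mathrm{OPT}/2,\mathrm{OPT})$. The final value of $a$ satisfies $a\le\mathrm{OPT}\le ka$, so this scale is created and never deleted. Before its creation, all singleton values are below $\theta$, and its runs would have taken nothing. We may thus regard them as running from the start.

**Constructing a schedule.** Let $x$ be the vector of selection probabilities of an optimal deterministic policy, so $|x|\le k$. Let item $e$ occupy the time interval $(e-1,e]$, during which $y_e$ is raised at unit speed. While a block is in progress, $y_e$ increases exactly when $w_e(y)$ is at least its price.

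Put $M=\varepsilon^{-3}$ and $d=\varepsilon^3k$. Cut $(0,n]$ into $M$ consecutive segments, each satisfying $\int x_{\lceil t\rceil}\,dt\le d$. Define
$$\kappa=\frac{2v}{\varepsilon^2k^2},\qquad \tau(q)=\theta\big(1+\lfloor\kappa q/\theta\rfloor\big),$$
so that $\kappa q\le\tau(q)\le\kappa q+\theta$.

Start with the empty schedule, $q=0$ and $i=1$. Repeatedly append the price $\tau(q)$ tentatively, with one of two outcomes.

- *Success:* the new block ends no later than the end of segment $i$. Keep the price, and increase $q$ by the amount $\mu$ that the block adds to $|y|$.
- *Failure:* it does not. Record $\sigma_i=\tau(q)$ and the vector $y^i$ of the tentative run at the end of segment $i$. Remove the tentative price, replace $q$ by $(q-d)_+$, and increase $i$.

Stop after $\varepsilon^{-4}$ successes or $M$ failures. Let $y$ be the output of the resulting schedule, whose blocks have prices $\tau_b$ and masses $\mu_b$.

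**Feasibility.** Each block has value $\varepsilon^4v$ and price at least $\theta$, so $\mu_b\le d$. Suppose the counter reaches a value $q\ge d$. Each level $s<q$ was crossed by a success with price at least $\kappa(s-d)$. Hence
$$v\ge F(y)\ge\sum_b\tau_b\mu_b\ge\kappa(q-d)^2/2,$$
and $q\le d+\varepsilon k\le2\varepsilon k$. All prices are therefore at most $(1+4\varepsilon^{-2})\theta$, so the algorithm tries this schedule. Moreover,
$$|y|\le Md+2\varepsilon k=(1+2\varepsilon)k,$$
so its run is not abandoned.

**Value.** After $\varepsilon^{-4}$ successes, $F(y)=v\ge\mathrm{OPT}/2$. Otherwise all $M$ failures occur. Let $\hat y$ be the coordinatewise maximum of $y,y^1,\dots,y^M$. The tentative block in $y^i$ has value less than $\varepsilon^4v$, and the rest of $y^i$ is contained in $y$. Thus
$$F(\hat y)\le F(y)+\sum_i\sum_e(y^i_e-y_e)_+w_e(y^i)\le F(y)+\varepsilon v.\tag{6}$$

Consider a time $t$ in segment $i$, and let $e=\lceil t\rceil$. Let $r(t)$ be the price in force at $t$ in the run defining $y^i$. Every kept block of that run which reaches into segment $i$ was kept while the index was $i$. Prices do not fall while the index is fixed, so $r(t)\le\sigma_i$. Using $x_e\le1$,
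$$x_ew_e(\hat y)\le x_ew_e(y^i)\le x_e\sigma_i+(w_e(y^i)-r(t))_+ .$$
The last term vanishes unless the run is raising $y_e$. Over all segments, its integral within kept blocks is at most $F(y)-\sum_b\tau_b\mu_b$. Within tentative blocks it is at most $M\varepsilon^4v=\varepsilon v$. Lemma B.1 for $\hat y$, together with (6), now gives
$$\mathrm{OPT}\le2F(y)+2\varepsilon v+\Big(d\sum_i\sigma_i-\sum_b\tau_b\mu_b\Big).\tag{7}$$

Write each update as $q\mapsto(q+z)_+$, where $z=\mu_b$ or $z=-d$. Summing $(q+z)_+^2\le q^2+2qz+z^2$ over the updates gives
$$-\sum qz\le\tfrac12\sum z^2\le\tfrac d2(|y|+k).$$
The bracket in (7) is therefore at most
$$\theta k+\tfrac{\kappa d}2(|y|+k)\le4\varepsilon v.$$
In both cases, $F(y)\ge(1/2-3\varepsilon)\mathrm{OPT}$.

**Rounding.** Step 2 creates at most one more fractional coordinate, and
$$F(y')\ge\sum_ey'_ew_e(y)\ge\frac{F(y)}{1+2\varepsilon}\ge(1/2-4\varepsilon)\mathrm{OPT}.$$
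Pipage rounding [7] shows that if $F$ is monotone submodular and $|y'|\le k$, then some rounding of the fractional coordinates has at most $k$ items and value at least $F(y')$. Step 3 finds it. ∎

*Proof of Theorem 4.2.* Let $T^*$ be the set selected by an optimal deterministic policy when every answer is $\bar y_e$. Put $g^*=g(T^*)$ and $c^*=c(T^*)$. This branch has probability $1-g^*$ and utility $c^*$, and every other branch has utility at most 1. Thus
$$\mathrm{OPT}\le g^*+c^*-g^*c^*\le1.$$

Put $A=1-(1-\varepsilon)g^*$ and $B=1-(1-\varepsilon)c^*$, both in $[\varepsilon,1]$. Some $\lambda$ used by the algorithm lies in $[A/B,(1+\varepsilon/3)A/B]$. Let $T$ be its output, and abbreviate $g=g(T)$ and $c=c(T)$. Since $(1-\varepsilon/3)/(1+\varepsilon/3)\ge1-\varepsilon$,
$$\frac{2g}A+\frac{2c}B\ge(1-\varepsilon)\Big(\frac{g^*}A+\frac{c^*}B\Big).$$
Equivalently,
$$\frac{1-2g}A+\frac{1-2c}B\le2.\tag{8}$$

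For a labeling $\psi$ of $T$, let $\omega(\psi)$ be the weight of the objects consistent with it. Then $\sum_\psi\omega(\psi)\le1$ and
$$1-F(T)=\sum_\psi p(\psi)\omega(\psi)\le(1-g)(1-c)+gc.$$
Hence $1-2F(T)\le(1-2g)(1-2c)$.

Only $\bar y_T$ can have probability above $1/2$. So if $g\ge1/2$, every $p(\psi)$ is at most $1/2$, and $F(T)\ge1/2$. If $g<1/2\le c$, the product bound also gives $F(T)\ge1/2$. In both cases we are done.

Otherwise both factors are positive. By (8) and AM–GM, their product is at most $AB$. Therefore
$$2F(T)\ge1-AB\ge(1-\varepsilon)(g^*+c^*-g^*c^*)\ge(1-\varepsilon)\mathrm{OPT}.$$
There are $O(\varepsilon^{-1}\log(1/\varepsilon))$ values of $\lambda$, which gives the memory bound. ∎

*Proof of Theorem 4.3.* A set at a live threshold satisfies $\tau|S_{\tau,i}|\le F(S_{\tau,i})\le L<\tau k$. Thus no set ever has more than $k$ items, and sets with $\tau>L$ are empty. The number of stored items is $O(k+m\sum_{\tau>L/k}L/\tau)=O(k/\varepsilon^2)$.

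Let $\mathrm{ALG}\ge L$ be the algorithm's value. Let $\tau$ be the smallest threshold that is live at the end, so $k\tau\le(1+\varepsilon)L$. Write $S_i=S_{\tau,i}$ and $Z=\bigcup_iS_i$. By submodularity, $F(e|S_1)<\tau$ for $e\notin S_1$, and $F(e|S_i)<\tau$ for all $i$ and all $e\notin Z$. Lemma A.1 gives $\mathrm{OPT}\le(5+2\varepsilon)L$, which proves the ratio $1/5-\varepsilon$.

For the other bound, scale so that $F(V)=1$ and $\mathrm{OPT}=\eta$. The sets $S_i$ are disjoint, so an optimal deterministic policy $\pi^*$ has $G_S(\pi^*)\le\varepsilon\eta$ for some $S=S_i$. By Lemma 3.2(a), some deterministic policy $\pi$ with budget $k$ avoids $S$ and satisfies $\Delta(\pi)\ge(1-\varepsilon)\eta$. Let $\tilde\pi=\pi^{V\setminus Z}$.

**Three laws.** Consider pairs $(\ell,\psi)$ consisting of a leaf of $\pi$ and a labeling of $S$.

- Under $J$, $\ell$ is the leaf reached by $\pi$, and $\psi=\Phi_S$.
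- Under $\Pi$, the coordinates are independent, with the same marginals as under $J$.
- Under $\Gamma$, $\ell$ is the leaf reached by $\tilde\pi$, and $\psi=\Phi_S$.

Apply Lemma 3.2(b) to the policy "$S$, then $\pi$" with $W=S$. Apply it again to "$\pi$, then $S$" with $W=V\setminus Z$. Each of $F(S)$, $\Delta(\pi)$ and $\Delta(\tilde\pi)$ is at most $\eta$, so
$$d_{\rm TV}(J,\Pi)\le2\eta,\qquad d_{\rm TV}(J,\Gamma)\le3\eta.\tag{9}$$

When $p(\ell\cup\psi)>0$, let $X=\sum_u\Delta(e_u|u\cup\psi)$, summed over the internal nodes on the path to $\ell$. Split it as $X=X_{\rm in}+X_{\rm out}$ according to whether $e_u\in Z$. On all other pairs, set these variables to zero. Monotonicity and (3) give
$$\Delta(\pi)\le F(S)+\mathbb E_JX.\tag{10}$$

By policy-adaptive submodularity, the conditional expected gain from any node onward is at most $\eta$ under $J$. Expanding the square gives $\mathbb E_JX^2\le2\eta\,\mathbb E_JX\le2\eta^2$. For $0\le X'\le X$ and any law $Q$, Cauchy–Schwarz therefore yields
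$$\mathbb E_JX'-\mathbb E_QX'\le\sum(J-Q)_+X'\le\eta\sqrt{2d_{\rm TV}(J,Q)}.\tag{11}$$

**Items outside $Z$.** Let $\gamma(\ell)k$ be the number of items outside $Z$ on the path to $\ell$, and put $\bar\gamma=\mathbb E_J\gamma$. Adaptive submodularity and independence under $\Pi$ give
$$\mathbb E_\Pi X_{\rm out}\le\sum_{u:\,e_u\notin Z}p(u)F(e_u|S)\le\bar\gamma k\tau.\tag{12}$$

**Items in $Z$.** Run $\tilde\pi$, and call its actual observations $h$. At least $\gamma k$ selections remain. Spend them on a uniformly random subset of $S$ of size $\min\{\gamma k,|S|\}$. This is a feasible policy on $Z$.

Since $|S|\le k$ and $\Delta(S|h)\le F(S)$, submodularity shows that the last stage gains at least
$$\gamma\Delta(S|h)\ge\Delta(S|h)-(1-\gamma)F(S).$$
Evaluating $\tilde\pi$ and $S$ in the opposite order gives
$$\Delta(\tilde\pi)+\mathbb E\Delta(S|h)-F(S)=\mathbb E\Delta(\tilde\pi|\Phi_S)\ge\mathbb E_\Gamma X_{\rm in}.$$
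The inequality holds because omitting the simulated states from a history can only increase a marginal gain. Hence
$$\mathrm{ALG}\ge\mathbb E_\Gamma X_{\rm in}+(\bar\gamma-3\eta)F(S).\tag{13}$$

Combining (9)–(13), and using $F(S)\le\min\{L,\eta\}$ and $\eta\le1$,
$$\begin{aligned}(1-\varepsilon)\eta&\le\mathrm{ALG}+(1-\bar\gamma)F(S)+\bar\gamma k\tau+3\eta^2+(2+\sqrt6)\eta^{3/2}\\&\le(2+\varepsilon)\mathrm{ALG}+8\eta^{3/2}.\end{aligned}$$
Thus $\mathrm{ALG}\ge(1/2-4\sqrt\eta-\varepsilon)\mathrm{OPT}$.

If the states are independent, then $J=\Pi=\Gamma$ and all error terms arising from (9) vanish. The ratio is then at least $(1-\varepsilon)/(2+\varepsilon)\ge1/2-\varepsilon$. ∎
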